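# Bayesian Learning in Social Networks with Generically Correlated Gaussian Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $N$ Bayesian agents who hold Gaussian measurements of a state of the world and repeatedly announce their estimates to their neighbors. For independent signals, Mossel, Olsman and Tamuz showed that on trees and distance-transitive graphs learning ends within the diameter $D$, and can reveal little about individual signals. We ask whether this survives an arbitrarily small perturbation of the covariance matrix.

It does not, and we solve both families exactly for almost every covariance. On any $d$-regular, $d$-connected graph the process takes exactly $\lceil (N-1)/d\rceil$ rounds, and every agent learns every signal. On a tree the centroid learns every signal, and we find each agent's convergence time and the dimension of what it learns. Every bounded-degree graph needs $\Omega(\sqrt N)$ rounds. Nevertheless, some graphs converge in $D$ rounds for almost every covariance while hiding a constant fraction of the signal space from every agent.

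## I. Introduction

Bayesian agents who learn from their neighbors [1] face calculations that are in general intractable [2]. The Gaussian model of DeMarzo, Vayanos and Zwiebel [3] reduces these calculations to linear algebra, and ends with every agent holding the best estimate that the pooled signals allow. Mossel, Olsman and Tamuz [4] showed that this can happen both quickly and discreetly. On the $n$-dimensional hypercube, for example, the process stops after $n$ rounds, so each agent learns at most $n^2+1$ independent linear combinations of the $2^n$ signals.

Their proofs use independent signals of equal variance, although they remark that their results extend to other covariances. They also report simulations in which sampled $d$-regular graphs take $N/d$ rounds, with each agent gaining $d$ dimensions per round. We ask which behavior is typical when the graph is fixed and the covariance varies. We show that it is the second, even on the hypercube. In particular, the diameter and privacy theorems do not extend to general covariances.

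Sayin, Kozat and Başar [5] study when exchanging estimates is as good as forwarding raw measurements, and in their model this holds on trees. The closest analogue of our results is due to Sundaram and Hadjicostis [6], [7]. They show that a linear iteration with generic *weights* lets every node of a connected network recover all the initial values, and they bound the time this takes. Bayesian agents have no free weights, since the covariance determines all the weights in all rounds. Indeed, Theorem V.2 below shows that the Bayesian version of their recovery theorem is false on general graphs.

### A. Model

Let $G=(V,E)$ be a connected undirected graph with $N\ge2$ agents and diameter $D$. The signal vector $S=(S_v)$ is Gaussian, with mean $\theta\mathbf 1$ and positive definite covariance $\Sigma$. Both $G$ and $\Sigma$ are commonly known, and the prior on $\theta$ is the improper uniform one. At times $t=0,1,\dots$ agent $v$ announces
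$$X_v(t)=\mathbb E\big[\theta \,\big|\, S_v,\ \{X_u(s): u\sim v,\ s<t\}\big].$$
As in [4], real numbers are transmitted and processed exactly.

A statement holds for *generic* $\Sigma$ if it holds outside the zero set of a nonzero polynomial in the entries of $\Sigma$. The polynomial may depend on $G$. Such a statement holds for almost every $\Sigma$. For almost every symmetric $Y$, it also holds at $\Sigma=I+\varepsilon Y$ for all sufficiently small $\varepsilon\ne0$.

Let $T_v$ be the first time at which $v$'s estimator is $\mathbb E[\theta\mid S]$, and let $T=\max_vT_v$. Let $k_v$ be the number of linearly independent combinations of the signals that $v$ ever observes. Thus $k_v=N$ means that $v$ learns every signal.

## II. Results

The following hold for generic $\Sigma$.

**Regular graphs.** If $G$ is $d$-regular and $d$-connected, then $T_v=\lceil (N-1)/d\rceil$ and $k_v=N$ for all $v$ (Theorem III.2). This covers every distance-transitive graph and almost every regular graph of fixed degree at least three. On the hypercube, the convergence time jumps from $n$ to $\lceil(2^n-1)/n\rceil$ and no privacy remains.

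**Trees.** If the largest branch at a centroid has $m$ vertices, then the centroid learns all signals at time $m$. An agent at distance $h$ from the nearest centroid converges at time exactly $m+h$ (Theorem IV.4).

**All graphs.** We always have $\sum_vk_v(k_v+1)\ge N^2/3$. Hence bounded-degree graphs need $\Omega(\sqrt N)$ rounds, whatever their diameter (Theorem V.1).

**Privacy that survives correlation.** There are arbitrarily large graphs with $T=D=6$ and $k_v\le 6N/7+3$ for all $v$ (Theorem V.2).

### A. The agents' calculation

We recall the linear algebra of [3], [4], for general $\Sigma$. Identify $a\in\mathbb R^V$ with the estimator $a\cdot S$, and call $a$ *unbiased* if $\mathbf 1\cdot a=1$. Write $e_v$ for the standard basis vectors and $\mathbb R^B$ for the vectors supported on $B\subseteq V$. Orthogonality and distance in $\mathbb R^V$ are Euclidean.

If a subspace $W$ contains an unbiased vector, let $\beta(W)$ be its unique unbiased vector of least variance $a^T\Sigma a$. It is characterized by
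$$a^T\Sigma\,\beta(W)=0\quad\text{for all }a\in W\text{ with }\mathbf 1\cdot a=0.\tag{1}$$
If the columns of $A$ are unbiased and form a basis of $W$, then
$$\beta(W)=\frac{AC^{-1}\mathbf 1}{\mathbf 1^TC^{-1}\mathbf 1},\qquad C=A^T\Sigma A,\tag{2}$$
and $\beta(W)\cdot S$ is the posterior mean of $\theta$ given $A^TS$. By induction, $X_v(t)=\beta_v(t)\cdot S$, where
$$\beta_v(t)=\beta(W_v(t)),\qquad W_v(t)=\operatorname{span}\{e_v,\ \beta_u(s):u\sim v,\ s<t\}.$$
Note that $\beta(W)$ depends only on the restriction of the form $\Sigma$ to $W$. Also,
$$\beta(W)\in W'\subseteq W\ \Longrightarrow\ \beta(W')=\beta(W).\tag{3}$$

Let $\beta^*=\beta(\mathbb R^V)$. Before time $N^2$ there is a round in which no $W_v$ grows, and after it nothing changes. Neighbors then hold each other's estimators in their spaces, so they agree by uniqueness. The common estimator $\beta$ satisfies $(e_v-\beta)^T\Sigma\beta=0$ for all $v$, so $\beta=\beta^*$. Thus $T\le N^2$, and $k_v=\dim W_v(T)$.

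The privacy computed in [4] extends to general $\Sigma$ as
$$\Pi_{wv}=\frac1{\Sigma_{vv}}\min_{a\in W_w(T)}(e_v-a)^T\Sigma(e_v-a).$$
The squared distances of the $e_v$ from $W_w(T)$ sum to $N-k_w$. So if $\kappa$ is the condition number of $\Sigma$, then
$$\kappa^{-1}(N-k_w)\le\sum_v\Pi_{wv}\le\kappa\,(N-k_w).\tag{4}$$

### B. Generic covariances

An agent's space can jump when a perturbation separates two announcements that used to coincide. The next lemma provides a set on which no such jumps occur.

**Lemma II.1.** *There is a nonzero polynomial $F$ such that the following holds on $\mathcal G=\{\Sigma\succ0:F(\Sigma)\ne0\}$. The matrix with columns $\beta^*$ and $\beta_v(t)$, for $v\in V$ and $t\le N^2$, is a rational function of $\Sigma$ without poles. Each of its minors vanishes either everywhere or nowhere.*

*Proof.* Start with the column $\beta^*$, which is rational by (2), and add the others in order of time. Suppose the claim holds for the columns of times before $t$. Then one fixed selection of the spanning vectors of $W_v(t)$ is a basis for every $\Sigma$ in the current set. By (2), $\beta_v(t)$ is rational without poles there. Whenever a column is added, multiply $F$ by the numerators and denominators of all minors that are not identically zero. ∎

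The set $\mathcal G$ is open and dense among positive definite matrices. Every submatrix has constant rank on $\mathcal G$. Two unbiased vectors are equal exactly when they are linearly dependent, so an equality between estimators also holds everywhere or nowhere on $\mathcal G$.

## III. Regular Graphs

In this section $G$ is $d$-regular and $d$-connected, meaning that deleting fewer than $d$ vertices leaves it connected. Connected edge-transitive graphs of degree $d$ have this property [8], as do distance-regular graphs [9]. For fixed $d\ge3$, so does a random $d$-regular graph, with probability tending to one [10].

Let $\Gamma(I)$ consist of $I$ and its neighbors. If $I\neq\emptyset$ and $\Gamma(I)\ne V$, then $\Gamma(I)\setminus I$ separates $G$. Hence
$$|\Gamma(I)|\ge\min\{N,|I|+d\}\qquad(I\ne\emptyset).\tag{5}$$

We will build a covariance whose noise comes in layers of $d$ dimensions, each much weaker than the last. In every round, each agent uses its $d$ new observations to cancel one layer. The difficulty is to keep the agents' estimators sufficiently independent for this to continue until no dimensions remain.

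Call $(b_v)_{v\in V}$ a *configuration* in a subspace $H\subseteq\mathbb R^V$ if the $b_v$ are unbiased vectors of $H$ and any $\dim H$ of them are linearly independent.

We use Rado's theorem [11]: subspaces $E_1,\dots,E_k$ have linearly independent representatives $z_i\in E_i$ if and only if $\dim\sum_{i\in I}E_i\ge|I|$ for all $I$. In that case generic representatives are independent. The independence assertion in the next lemma is an instance of Lovász's theory of generic sections of subspace arrangements [12], [13]. We give a direct proof.

**Lemma III.1.** *Let $(b_v)$ be a configuration in $H$, where $n=\dim H\ge d+2$. Put $E_v=\operatorname{span}\{b_u:u\in\Gamma(v)\}$. There are a subspace $H'\subset H$ of dimension $n-d$ and a configuration $(b'_v)$ in $H'$ such that, for all $v$,*
$$b'_v\in E_v,\qquad E_v+H'=H,\qquad b_v\notin H'.$$

*Proof.* Each $E_v$ has dimension $d+1$. Write $\Gamma(v)=\{u_0,\dots,u_d\}$, and for a linear map $f:H\to\mathbb R^d$ set
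$$c_v(f)=\sum_{j=0}^d(-1)^j\det\big(f(b_{u_i})\big)_{i\ne j}\;b_{u_j}.$$
This vector is polynomial in $f$ and lies in $E_v\cap\ker f$. It is nonzero exactly when $f(E_v)=\mathbb R^d$, and then it spans $E_v\cap\ker f$. The polynomial $\mathbf 1\cdot c_v(f)$ is not identically zero, since it equals one when $f$ sends $b_{u_0}$ to zero and $b_{u_1},\dots,b_{u_d}$ to the standard basis.

Fix $J\subset V$ with $|J|=n-d$. We claim that the vectors $c_v(f)$, $v\in J$, are independent for some $f$. By (5), every nonempty $I\subseteq J$ satisfies
$$\dim\sum_{v\in I}E_v=\min\{n,|\Gamma(I)|\}\ge|I|+d.$$
Let $w\in J$ and $I\subseteq J\setminus\{w\}$, and apply this bound to $I\cup\{w\}$. It shows that the images of the $E_v$, $v\in I$, span at least $|I|$ dimensions in $H/E_w$.

Choose generic nonzero $z_v\in E_v$ for $v\in J$. By Rado's theorem, for every $w\in J$ the vectors $z_v$ with $v\ne w$ are independent modulo $E_w$. Therefore the $z_v$ span a space $Z$ of dimension $n-d$, and
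$$\dim(Z+E_w)=(n-d-1)+(d+1)=n\qquad(w\in J).$$
Take $f$ with kernel $Z$. Then $c_v(f)$ is a nonzero multiple of $z_v$ for each $v\in J$, which proves the claim.

There are finitely many sets $J$. So a generic $f$ satisfies the claim for all of them, and also has $\mathbf 1\cdot c_v(f)\ne0$ and $f(b_v)\ne0$ for all $v$. Take $H'=\ker f$ and $b'_v=c_v(f)/(\mathbf 1\cdot c_v(f))$. ∎

**Theorem III.2 (Regular graphs).** *Let $G$ be $d$-regular and $d$-connected. For generic $\Sigma$, and all $v$ and $t$,*
$$\dim W_v(t)=\min\{N,1+dt\},\qquad T_v=\left\lceil\frac{N-1}d\right\rceil.$$
*In particular, $\Pi_{wv}=0$ for all $w$ and $v$.*

*Proof.* Put $\tau=\lceil(N-1)/d\rceil$. By Lemma II.1, it suffices to prove the assertions on a nonempty open set of covariances.

*The layers.* Start from $H_0=\mathbb R^V$ and $b_v(0)=e_v$, and apply Lemma III.1 repeatedly. We obtain spaces $H_0\supset\dots\supset H_{\tau-1}$ with $\dim H_t=N-dt$, and a configuration $(b_v(t))$ in each $H_t$. Write $E_v(t)$ for the span of the $b_u(t)$ with $u\in\Gamma(v)$. Since $2\le\dim H_{\tau-1}\le d+1$, we have $E_v(\tau-1)=H_{\tau-1}$.

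Choose an unbiased $b^*\in H_{\tau-1}$ different from every $b_v(\tau-1)$. Put $H_\tau=\mathbb Rb^*$ and $H_{\tau+1}=0$. Then $b_v(t)\in H_t\setminus H_{t+1}$ for all $t<\tau$. For $\varepsilon>0$, define a positive definite matrix by
$$a^T\Sigma_\varepsilon a=\sum_{j=1}^{\tau+1}\varepsilon^j\operatorname{dist}(a,H_j)^2.\tag{6}$$

*The limiting spaces.* For $t\le\tau$, let
$$L_v(t)=\operatorname{span}\{e_v,\ b_u(s):u\sim v,\ s<t\}.$$
By induction, $b_v(t)\in L_v(t)$ and $E_v(t)\subseteq L_v(t+1)$ for $t<\tau$. The identities $E_v(s)+H_{s+1}=H_s$ then give $L_v(t)+H_t=\mathbb R^V$ for $t<\tau$. Since $E_v(\tau-1)=H_{\tau-1}$, we also get $L_v(\tau)=\mathbb R^V$.

For $t<\tau$, consider
$$\Phi_t:\mathbb R^V\to\mathbb R\times(\mathbb R^V/H_t),\qquad\Phi_t(a)=(\mathbf 1\cdot a,\ a+H_t).$$
Its restriction to $L_v(t)$ is onto, because $L_v(t)+H_t=\mathbb R^V$ and $\Phi_t(b_v(t))=(1,0)$. The target has dimension $1+dt$. So the $1+dt$ listed generators of $L_v(t)$ are independent, and $\Phi_t$ is an isomorphism on $L_v(t)$.

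*The limit.* Run the process with covariance $\Sigma_\varepsilon$. We claim that $\beta_v(t)\to b_v(t)$ as $\varepsilon\to0$, for all $t<\tau$. This is trivial for $t=0$. Suppose it holds before time $t$, where $1\le t<\tau$.

The generators of $W_v(t)$ converge to our basis of $L_v(t)$. Hence, for small $\varepsilon$, they are independent and $\Phi_t$ is an isomorphism on $W_v(t)$. Its inverse $\Psi_\varepsilon$ converges to the inverse $\Psi_0$ of $\Phi_t|_{L_v(t)}$.

The vector $\Psi_\varepsilon(1,0)$ is bounded and unbiased, and it lies in $W_v(t)\cap H_t$. By (6), its variance is $O(\varepsilon^{t+1})$. The agent does at least as well, so
$$\varepsilon^t\operatorname{dist}(\beta_v(t),H_t)^2=O(\varepsilon^{t+1}).$$
Thus $\Phi_t(\beta_v(t))\to(1,0)$. Applying $\Psi_\varepsilon$ gives $\beta_v(t)\to\Psi_0(1,0)=b_v(t)$, as claimed.

It follows that, for small $\varepsilon$, we have $\dim W_v(t)=1+dt$ for $t<\tau$, and $W_v(\tau)=\mathbb R^V$. Since $b_v(t)\notin H_{t+1}$, the variance of $\beta_v(t)$ is of exact order $\varepsilon^{t+1}$ for $t<\tau$. The variance of $b^*$ is $O(\varepsilon^{\tau+1})$. Hence $\beta_v(\tau-1)\ne\beta^*$, and $T_v=\tau$.

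*Openness.* Fix such an $\varepsilon$. For $t<\tau$, all the generators of $W_v(t)$ are independent. By (2) and induction on $t$, the vectors $\beta_v(t)$ with $t<\tau$ are therefore continuous in $\Sigma$ near $\Sigma_\varepsilon$. Independence of the generators, the equality $W_v(\tau)=\mathbb R^V$ and the inequality $\beta_v(\tau-1)\neq\beta^*$ all persist in a neighborhood. ∎

The proof also shows that every round can matter statistically. For any $R$, there is an open set of covariances on which each of the $\tau$ rounds divides every agent's variance by at least $R$.

## IV. Trees

The preceding construction needs equal degrees. On trees we instead change $\Sigma$ in a way that affects no agent's calculation until a chosen round.

For an edge $uv$, let $B_{uv}$ be the component containing $u$ after the edge is deleted, and let $n_{uv}=|B_{uv}|$. Define
$$U_{uv}(t)=\operatorname{span}\{\beta_u(s)|_{B_{uv}}:s<t\}\subseteq\mathbb R^{B_{uv}},$$
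where restriction sets the other coordinates to zero. This space is zero at time $0$, equals $\mathbb Re_u$ at time $1$, and gains at most one dimension per round. Its dimension is constant on $\mathcal G$.

**Lemma IV.1.** *For every $\Sigma$, every $t\ge0$ and every edge $uv$:*

1. *$W_x(t)\subseteq\mathbb R^{B_{uv}}\oplus U_{vu}(t)$ for all $x\in B_{uv}$;*
2. *$W_v(t)=\mathbb Re_v\oplus\bigoplus_{x\sim v}U_{xv}(t)$;*
3. *$U_{vu}(t+1)\subseteq W_v(t)$.*

*Proof.* Part 1 follows by induction, since the only announcements that enter $B_{uv}$ are those of $v$.

Part 2 at time $t$ shows that $W_v(t)$ is closed under restriction to $B_{vu}$. This space contains $\beta_v(s)$ for $s\le t$, so part 3 holds at time $t$.

Part 2 is clear at time $0$. If it holds at time $t$, then parts 1 and 3 give $\beta_u(t)|_{B_{vu}}\in U_{vu}(t)\subseteq W_v(t)$. So adding $\beta_u(t)$ to $W_v(t)$ is the same as adding $\beta_u(t)|_{B_{uv}}$. This proves part 2 at time $t+1$. ∎

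**Lemma IV.2.** *Let $\Sigma\in\mathcal G$ and $t\ge1$, and suppose that $\dim U_{uv}(t)=\dim U_{vu}(t)=t$. Then:*

1. *$\beta_u(t)\ne\beta_u(t-1)$;*
2. *if $\dim\big(W_u(t)\cap\mathbb R^{B_{uv}}\big)>t$, then $\dim U_{uv}(t+1)=t+1$.*

*Proof.* Let $y=\beta_v(t-1)$. By the dimension assumption, there is a $\psi\in\mathbb R^{B_{vu}}$ orthogonal to $U_{vu}(t-1)$ with $\psi\cdot y\ne0$. Given any $\varphi\in\mathbb R^{B_{uv}}$ orthogonal to $U_{uv}(t-1)$, put
$$\Sigma'=\Sigma+\eta(\varphi\psi^T+\psi\varphi^T),$$
where $\eta\ne0$ is small enough that $\Sigma'\in\mathcal G$.

By Lemma IV.1, each $W_x(s)$ with $s<t$ is orthogonal to $\varphi$ or to $\psi$, so the two forms agree on it. By induction, $\Sigma$ and $\Sigma'$ produce the same estimators before time $t$. They therefore produce the same spaces at time $t$.

For part 1, let $\beta=\beta_u(t-1)$. The dimension assumption lets us choose $\varphi$ with $\varphi\cdot\beta\ne0$. If $\beta_u(t)=\beta$ under $\Sigma$, then the same holds under $\Sigma'$, by Lemma II.1. Apply (1) to $y-\beta\in W_u(t)$ under both covariances. Since $\psi\cdot\beta=0$, we obtain
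$$0=(y-\beta)^T(\Sigma'-\Sigma)\beta=\eta\,(\psi\cdot y)(\varphi\cdot\beta),$$
a contradiction.

For part 2, take $z\in W_u(t)\cap\mathbb R^{B_{uv}}$ outside $U_{uv}(t)$. Subtracting a multiple of $e_u\in U_{uv}(t)$, we may assume $\mathbf 1\cdot z=0$. This time choose $\varphi$ orthogonal to all of $U_{uv}(t)$, with $\varphi\cdot z\ne0$.

Suppose that $U_{uv}(t+1)=U_{uv}(t)$ under $\Sigma$, and hence under $\Sigma'$. Under both covariances, $\beta_u(t)$ then lies in
$$Q=U_{uv}(t)\oplus U_{vu}(t)\subseteq W_u(t).$$
The two forms agree on $Q$, because $\varphi\perp Q$. By (3), $\beta_u(t)$ is the same vector $\beta$ in both processes. Now (1) gives
$$0=z^T(\Sigma'-\Sigma)\beta=\eta\,(\varphi\cdot z)(\psi\cdot\beta).$$
So $\psi\cdot\beta=0$, and
$$\beta\in U_{uv}(t)\oplus U_{vu}(t-1)\subseteq W_u(t-1).$$
By (3), $\beta=\beta_u(t-1)$, contradicting part 1. ∎

**Lemma IV.3.** *If $\Sigma\in\mathcal G$, then $\dim U_{uv}(t)=t$ whenever $t\le\min\{n_{uv},n_{vu}+1\}$.*

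*Proof.* We use induction on $t$, for all oriented edges at once. The cases $t\le1$ are clear. Suppose $2\le t+1\le\min\{n_{uv},n_{vu}+1\}$. By induction, $U_{uv}(t)$ and $U_{vu}(t)$ both have dimension $t$.

For each neighbor $x\ne v$ of $u$ we have $n_{ux}>n_{vu}\ge t$, so induction also gives $\dim U_{xu}(t)=\min\{t,n_{xu}\}$. By Lemma IV.1,
$$\dim\big(W_u(t)\cap\mathbb R^{B_{uv}}\big)=1+\sum_{x\sim u,\,x\ne v}\min\{t,n_{xu}\}\ge1+\min\{t,n_{uv}-1\}=t+1.$$
Lemma IV.2 completes the step. ∎

A *centroid* is a vertex whose deletion leaves components of size at most $N/2$. A tree has either one centroid or two adjacent ones. Let $m$ be the size of the largest such component, which is $N/2$ when there are two centroids.

Let $h(v)$ be the distance from $v$ to the nearest centroid. If $h(v)>0$, the *parent* $p$ of $v$ is its neighbor toward that centroid. The *descendants* of $v$ are the members of $B_{vp}$, including $v$ itself.

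**Theorem IV.4 (Trees).** *For generic $\Sigma$, every agent in a tree has $T_v=m+h(v)$. A centroid learns all the signals. Any other agent $v$, with parent $p$, learns the signals of all its descendants, and*
$$k_v=n_{vp}+m+h(v).$$

*Proof.* Let $\Sigma\in\mathcal G$. We use induction on $h(v)$, and prove in addition that $v$'s estimator changes at each of the times $1,\dots,m+h(v)$.

Let $c$ be a centroid. Each neighbor $u$ has $n_{uc}\le n_{cu}$, so Lemma IV.3 gives $U_{uc}(n_{uc})=\mathbb R^{B_{uc}}$. Hence $W_c(m)=\mathbb R^V$. Lemmas IV.2 and IV.3, applied to an edge with $n_{uc}=m$, show that $c$'s estimator changes at times $1,\dots,m$. Thus $T_c=m$.

Now let $v$ have parent $p$, and put $n=n_{vp}$. We have $n\le m\le T_p$. Also $n<N/2$, since $v$ is not a centroid. Lemma IV.3 gives $U_{vp}(n)=\mathbb R^{B_{vp}}$, and $\dim U_{pv}(t)=t$ for $t\le n+1$. By Lemma IV.1,
$$W_v(t)=\mathbb R^{B_{vp}}\oplus U_{pv}(t)\subseteq W_p(t-1)\qquad(t\ge n+1).\tag{7}$$

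Suppose that $U_{pv}(t+1)=U_{pv}(t)$ for some $t$ with $n+1\le t\le T_p$. Then (7) gives $\beta_p(t)\in W_p(t-1)$. By (3), $p$'s estimator does not change at time $t$, contrary to the induction hypothesis. From time $T_p$ on, $p$ repeats $\beta^*$. Therefore
$$\dim U_{pv}(t)=\min\{t,T_p+1\}.\tag{8}$$

By Lemma IV.2, $v$'s estimator changes at times $1,\dots,n$. For $t\ge n+1$, (3) and (7) give $\beta_v(t)=\beta_p(t-1)$. If also $t\le T_p+1$, then by (8) the restriction of this vector to $B_{pv}$ lies outside $U_{pv}(t-1)$. The restriction of $\beta_v(t-1)$ lies inside that space, so the estimator changes at these times too.

Hence $T_v=T_p+1$. Equations (7) and (8) give the remaining assertions. ∎

For example, consider the complete binary tree of depth $\ell$. Independent signals of equal variance give convergence in $2\ell$ rounds [4]. Generic signals take $2^\ell-1+\ell$ rounds, and the root learns all of them.

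## V. Privacy on General Graphs

### A. A lower bound on what is learned

Agent $v$ uses $\Sigma$ only through a $k_v\times k_v$ covariance matrix, yet together the agents find the direction of $\Sigma^{-1}\mathbf 1$. They thus solve a linear system by adaptive queries of the form $a^T\Sigma b$. Over finite fields, solving a linear system is known to take quadratically many such queries [14, Corollary 4.14]. We prove the bound needed here by a dimension count.

**Theorem V.1.** *For every connected graph and generic $\Sigma$,*
$$\sum_vk_v(k_v+1)\ge N^2/3.$$
*If all degrees are at most $\Delta$, then $T\ge(\sqrt{N/3}-2)/\Delta$.*

*Proof.* For each $v$, list $e_v$ and the vectors that $v$ hears, in order of arrival, discarding those in the span of earlier ones. The same positions are discarded throughout $\mathcal G$.

Each unordered pair $a,b$ from one agent's list, allowing $a=b$, defines a linear *query* $Y\mapsto a^TYb$ on symmetric matrices. Its *date* is the first $t$ at which $a,b\in W_v(t)$. Order all $q=\frac12\sum_vk_v(k_v+1)$ queries by date, breaking ties in a fixed way. Let $P_j(\Sigma)$ be the common kernel of the first $j$.

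Suppose that $\Sigma,\Sigma'\in\mathcal G$ and $\Sigma'-\Sigma\in P_j(\Sigma)$. If query $j$ has date $t$, the two forms agree on every $W_v(s)$ with $s<t$. By induction they give the same estimators before time $t$, and hence the same first $j$ queries. So
$$P_j(\Sigma')=P_j(\Sigma).\tag{9}$$
If $j=q$, the entire processes agree, and $\beta^*(\Sigma')=\beta^*(\Sigma)$.

Let $\rho_j(\Sigma)$ be the rank of the differential of $\beta^*$ at $\Sigma$, restricted to $P_j(\Sigma)$. Differentiating $\Sigma\beta^*\in\mathbb R\mathbf 1$ and $\mathbf 1\cdot\beta^*=1$ in a direction $Y$ gives
$$\Sigma\dot\beta^*+Y\beta^*\in\mathbb R\mathbf 1,\qquad\mathbf 1\cdot\dot\beta^*=0.$$
The matrix $\Sigma$ induces an isomorphism from $\mathbf 1^\perp$ to $\mathbb R^V/\mathbb R\mathbf 1$. Hence
$$\rho_j(\Sigma)=\dim\big(P_j(\Sigma)\beta^*+\mathbb R\mathbf 1\big)-1.\tag{10}$$
We have $\rho_0=N-1$ and $\rho_q=0$, and consecutive values differ by at most one. Each $\rho_j$ is a difference of ranks of matrices whose entries are rational in $\Sigma$. We may therefore fix $\Sigma\in\mathcal G$ near which all the $\rho_j$ are constant.

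Given $1\le r\le N$, choose $j$ with $\rho_j=r-1$, and put $P=P_j(\Sigma)$. The image under $\beta^*$ of a small neighborhood of $\Sigma$ in $\Sigma+P$ has affine hull of dimension at least $r-1$. So it contains $r$ affinely independent vectors $b_1,\dots,b_r$. Being unbiased, they are linearly independent. Applying (9) and (10) at the corresponding covariances gives $\dim(Pb_i)\le r$.

The map $Y\mapsto(Yb_1,\dots,Yb_r)$ has rank $rN-\binom r2$ on all symmetric matrices, and rank at most $r^2$ on $P$. Since $P$ has codimension at most $q$,
$$2q\ge r(2N+1-3r).$$
Take $r$ to be an integer nearest to $(2N+1)/6$. Then
$$2q\ge\frac{(2N+1)^2}{12}-\frac34\ge\frac{N^2}3.$$
As $q$ is constant on $\mathcal G$, this proves the first assertion. The second follows from $k_v\le1+\Delta T$. ∎

The order $N^2$ is best possible. On a star, the center has $k_v=N$ and each leaf has $k_v=3$.

### B. A network on which nobody learns everything

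Theorems III.2 and IV.4 suggest that generic signals can be aggregated only if some agent collects all of them. This is false. In the next construction, one group of agents learns a common block of signals and corrects its announcements for correlation with that block. A second group assembles $\beta^*$ from those announcements without learning the block.

**Theorem V.2.** *For every $g\ge3$ there is a graph with $N=7g+2$ agents on which, for generic $\Sigma$,*
$$T=D=6\qquad\text{and}\qquad k_v\le N-(g-2)\quad\text{for all }v.$$

*Proof.* Take a set $K$ of $3g+1$ agents, and join each of them to every member of
$$M=\{z,p_1,q_1,\dots,p_g,q_g\}.$$
For each $i$, add two agents $x_i,y_i$ and the path $p_i\,q_i\,x_i\,y_i$. The diameter is $6$. Write $L=K\cup M$, and write $\beta_A=\beta(\mathbb R^A)$ for nonempty $A\subseteq V$.

We need two conditions. Each is expressed by the nonvanishing of rational functions of $\Sigma$, so one example shows that it is generic.

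- *Every $\beta_A$ has support exactly $A$.* This holds at $\Sigma=I$.
- *The restrictions to $M$ of the vectors $\beta_{M\cup\{w\}}$, $w\in K$, span $\mathbb R^M$.* Match each $u\in M$ to a distinct $w(u)\in K$. Take unit variances, covariance $1/2$ for matched pairs, and zero covariance otherwise. The restriction for $w(u)$ is then a nonzero multiple of $\mathbf 1_M-e_u/3$. These $|M|$ vectors are independent.

At time $1$ every agent $v$ announces $\beta_{\Gamma(v)}$, where $\Gamma(v)$ is its closed neighborhood. The two conditions therefore give
$$W_z(2)=\mathbb R^L,\qquad W_{p_i}(2)=\mathbb R^{L\cup\{x_i\}},\qquad W_{q_i}(2)=\mathbb R^{L\cup\{x_i,y_i\}}.$$

Let $Z$ be the space of vectors $a$ such that $\Sigma a$ is constant on $L$. Its dimension is $2g+1$. By (1), $\beta(W)\in Z$ whenever $W\supseteq\mathbb R^L$. So $Z$ contains $\beta^*$, and it contains all announcements of $M$ from time $2$ on.

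The $2g+1$ announcements of $M$ at time $2$ are independent, as their supports show. They therefore span $Z$, and every agent of $K$ announces $\beta^*$ at time $3$. This estimator reaches everyone by time $6$. Since $\beta^*$ has full support and information travels one edge per round, $T=6$.

An agent of $K$ sees its own signal, two initial announcements from each member of $M$, and afterwards only vectors of $Z$. Hence
$$k_v\le1+3(2g+1)=N-(g-2).$$

Any other agent lies in a component of $G-K$, and this component contains at most one $y_i$. The only announcements entering it come from $K$. Up to time $2$ these vanish at every $y_j$, since $y_j$ is at distance $3$ from $K$. Afterwards they equal $\beta^*$. Everything the component learns thus lies in the span of $\mathbb R^{V\setminus\{y_1,\dots,y_g\}}$, the vector $\beta^*$ and at most one $e_{y_i}$. This span has dimension at most $N-g+2$. ∎

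By (4), on these graphs each agent $w$ has average privacy $\frac1N\sum_v\Pi_{wv}$ at least $\kappa^{-1}(g-2)/(7g+2)$. For large $g$ and generic $\Sigma$ near $I$, this bound is close to $1/7$.

## VI. Future Research Directions

Our theorems concern exact knowledge, in the computational model of [4]. We have not bounded the numerical precision needed to recover the signals when $\Sigma$ is close to $I$.

Theorem III.2 proves, for generic covariance, the growth pattern seen in the simulations of [4]. It does not decide whether the particular covariance $\Sigma=I$ behaves generically on a random regular graph. Independent signals with generic variances are a natural intermediate case.

In both families that we solved, no agent repeats an estimator before reaching the optimal one. Also, in all our examples some agent learns a constant fraction of the signal space, whereas Theorem V.1 guarantees only $\Omega(\sqrt N)$ dimensions. This leaves two questions.

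**Conjecture VI.1.** *On every connected graph and for generic $\Sigma$, each agent's estimator changes in every round until it equals $\beta^*$. In particular, $T\le N-1$.*

**Open Problem VI.2.** *Is there a $c>0$ such that $\max_vk_v\ge cN$ on every connected graph, for generic $\Sigma$?*
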